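# Reconstructing a Database from Unknown Noise Needs Quasi-Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of reconstructing a binary database of $k$ rows, possibly with repetitions, from randomly chosen rows whose bits are flipped independently. If the flip probabilities are known and bounded away from $1/2$, this takes polynomial time. If they are unknown and depend on the column, Lovett and Zhang showed how to fit the noisy distribution in quasi-polynomial time. We prove that recovering the database itself requires $k^{\Omega(\log k)}$ samples in the worst case. The bound is unconditional. It holds for arbitrarily small constant noise, for constant accuracy, and for databases which are uniquely determined by their noisy distribution.

We also show that the complexity of the problem is governed by linear forms in logarithms. For any fixed noise bound, identifiable databases can be reconstructed in quasi-polynomial time if and only if a weak form of the Lang–Waldschmidt conjecture holds. Under the full conjecture, the exponent in our lower bound is optimal up to a factor of $O(\log\log k)$.

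## 1 Introduction

Suppose that the owner of a sensitive table releases random rows from it, after corrupting each entry at random. If the corruption rates are published, then the table can be reconstructed efficiently. The owner may instead choose a different rate for each column, and keep the rates secret. How much harder does this make reconstruction?

This is an instance of the population recovery problem of Dvir et al. [DRWY12]. Let $\pi$ be a distribution on $\{\pm1\}^n$ with support of size at most $k$, and let $\nu\in(0,1]^n$ be a vector of noise parameters. The noisy distribution $\sigma(\pi,\nu)$ is generated in two steps:

- Draw a string from $\pi$.
- Independently for each $i$, negate its $i$-th bit with probability $(1-\nu_i)/2$.

We assume that $\nu\in[\mu,1]^n$ for a fixed $0<\mu<1$, and all implicit constants may depend on $\mu$. A *$k$-row database* is a distribution whose probabilities are multiples of $1/k$, that is, a multiset of $k$ rows. The learner is given $k$ and $\mu$, and must succeed with probability $2/3$.

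For known noise, Wigderson and Yehudayoff [WY16] recovered $\pi$ to accuracy $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon,k^{\log k})$. Following an improvement in [LZ15], De, Saks and Tang [DST16] achieved time $\mathrm{poly}(n,k,1/\varepsilon)$. By rounding, a database is then recovered exactly in polynomial time. The super-polynomial lower bounds of [DOS20; PSW17] concern distributions of unrestricted support.

The closest work to ours is that of Lovett and Zhang [LZ16], who treated unknown noise. They compute a quasi-polynomial list of noise vectors, one of which is close to $\nu$. From it they obtain, in time $\mathrm{poly}(n^{\log k},(1/\varepsilon)^{\log^2k},k^{\log^3k})$, a $k$-sparse model whose noisy distribution is $\varepsilon$-close to the observed one. They do not recover $\pi$ itself because, as they point out, different models can have exactly the same noisy distribution. This leaves open what recovery costs when there is no such ambiguity.

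### 1.1 Our results

Call $\pi,\pi'$ *equivalent* if $\sigma(\pi,\nu)=\sigma(\pi',\nu')$ for some $\nu,\nu'\in(0,1]^n$. Call $\pi$ *identifiable* if every other distribution equivalent to it has strictly larger support. Thus, an identifiable distribution is the unique sparsest explanation of its noisy distribution. We write $\Delta$ for statistical distance.

**Theorem 1.1 (Main theorem).** *Fix $0<\mu<1$. There is $c>0$ such that, for infinitely many $k$, there are $k$-row databases $\pi,\pi'$ on $n=O(\log k)$ columns and noise vectors $\nu,\nu'\in[\mu,1]^n$ with the following properties.*

1. *$\pi$ and $\pi'$ have the same support. Each is identifiable, and neither is equivalent to any other $k$-row database.*
2. *$\Delta(\pi,\pi')\ge1-k^{-c}$ and $\|\nu-\nu'\|_\infty\ge c$.*
3. *$\Delta(\sigma(\pi,\nu),\sigma(\pi',\nu'))\le k^{-c\log k}$.*

*In particular, estimating an identifiable database within statistical distance $1/3$ requires $k^{\Omega(\log k)}$ samples, even given its support and unlimited computation.*

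Together with [DST16], this separates known from unknown noise super-polynomially. It also limits improvements of [LZ16]. With $k^{o(\log k)}$ samples, their guarantee cannot be strengthened to recovery of identifiable populations, and their list of noise vectors cannot be reduced to a single vector on such inputs. The theorem does not apply to the weaker task of only fitting the noisy distribution.

We next ask if quasi-polynomially many samples suffice. This turns out to be a question in number theory. Let $\lambda(m,B)$ be the smallest nonzero value of
$$|b_1\ln a_1+\dots+b_m\ln a_m|$$
over integers $1\le a_j\le2^m$ and $|b_j|<B$. Let $\lambda(m)=\lambda(m,2^m)$.

**Theorem 1.2 (From linear forms to databases).** *Fix $0<\mu<1$. There is $c>0$ such that, for every large $m$, there are $k=2^{\Theta(m)}$, $k$-row databases $\pi,\pi'$ on $n=O(\log k)$ columns, and $\nu,\nu'\in[\mu,1]^n$ which satisfy items 1 and 2 above, and*
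$$\Delta(\sigma(\pi,\nu),\sigma(\pi',\nu'))\le\lambda(m).$$

Conversely, a lower bound on linear forms gives an algorithm.

**Theorem 1.3 (Reconstruction).** *Fix $0<\mu<1$. Let $k\ge4$ and $m=4\lfloor\log k\rfloor+2$. There is an algorithm which, given a number $0<\lambda_0\le\lambda(m,m^m)$ and samples from $\sigma(\pi,\nu)$, for an unknown $k$-row database $\pi$ and unknown $\nu\in[\mu,1]^n$, with probability at least $2/3$ outputs a list of $k$-row databases such that*

- *the list contains $\pi$;*
- *every database in the list is equivalent to $\pi$.*

*It uses $k^{O(\log\log k)}\lambda_0^{-2}\log(2n)$ samples and time $(nk)^{O(\log k)}\lambda_0^{-O(1)}$.*

If $\pi$ is identifiable, then it is the member of the list with the smallest support. We obtain the following characterization.

**Corollary 1.4.** *For each fixed $0<\mu<1$, the following are equivalent.*

- *(a) There is $C$ such that $\lambda(m)\ge2^{-m^C}$ for all $m\ge2$.*
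- *(b) Identifiable databases can be reconstructed exactly, from unknown noise in $[\mu,1]^n$, in time $\exp(\mathrm{polylog}(nk))$.*
- *(c) They can be estimated within distance $1/3$ from $\exp(\mathrm{polylog}(nk))$ such samples, with unlimited computation.*

*Moreover, if the Lang–Waldschmidt conjecture holds, then $k^{O(\log k\log\log k)}\log(2n)$ samples suffice for exact reconstruction.*

As far as we know, (a) is open (see Section 2.3). Etessami, Stewart and Yannakakis [ESY14] used bounds of this type as a sufficient condition for comparing succinctly represented integers in polynomial time. Here the condition is necessary as well.

Theorem 1.3 uses the knowledge that the probabilities are multiples of $1/k$. If competing explanations may have real probabilities, as in [LZ16], then they can come exponentially close.

**Theorem 1.5.** *Fix $0<\mu<1$. There is $c>0$ such that, for infinitely many $k$, there are a $k$-row database $\pi$ on $n=O(\log k)$ columns, a distribution $\pi'$ with the same support and all nonzero probabilities at least $1/k$, and $\nu,\nu'\in[\mu,1]^n$, such that $\pi,\pi'$ are identifiable and*
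$$\Delta(\pi,\pi')\ge1-k^{-c},\qquad \Delta(\sigma(\pi,\nu),\sigma(\pi',\nu'))\le\exp(-k^c).$$

So even at $\varepsilon=\exp(-k^c)$, the guarantee of [LZ16] permits an output at distance almost $1$ from an identifiable input database.

### 1.2 Proof overview

Noise multiplies the Fourier coefficient at $S$ by $\prod_{i\in S}\nu_i$. Hence, two databases with the same Fourier signs are equivalent exactly when a certain linear system, in the logarithms of the noise parameters, is solvable. The matrix of this system has $0/1$ entries, and its right-hand side consists of logarithms of rationals. An unsolvable system can be very close to solvable only if some linear form in logarithms is tiny but nonzero.

For the lower bound, we encode a system of multilinear equations in a distribution, so that its sparse explanations correspond to positive solutions of the system. This is in the spirit of universality theorems such as [Mne88]. Given a linear form $\Lambda$, we write equations in $O(m)$ variables with two solutions. One is the all-ones vector, and the other computes $e^\Lambda$. A last equation selects between them, by requiring the output to be either $1$ or $e^\Lambda$. The two resulting systems are nearly identical, but their unique solutions are far apart. Theorem 1.5 uses repeated squaring instead, a device used in [EY10] to separate approximate Nash equilibria from exact ones.

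For the upper bound, we show that two models with close noisy distributions have nearly the same noise outside $2\log k$ columns. So the linear system has only $O(\log k)$ relevant unknowns, whatever the value of $n$. We generate candidate databases with the ratio estimator of [LZ16], and test each by linear programming.

### 1.3 Open problems

Under the Lang–Waldschmidt conjecture, a factor of $\log\log k$ remains between the exponents. It comes from the size of determinants of $0/1$ matrices, and we do not know if it is needed. Also, our hard databases have repeated rows. It would be interesting to know if the lower bound holds when all rows are distinct.

## 2 Preliminaries

### 2.1 Noisy distributions

We write $\log$ for the logarithm in base two. For a vector $r$ let $r^S=\prod_{i\in S}r_i$. Products and quotients of vectors are taken coordinatewise, and $\mathbf 1$ is the all-ones vector. For $f:\{\pm1\}^n\to\mathbb R$ let $\hat f(S)=\sum_xf(x)x^S$, and let $f_U$ be the marginal of $f$ on $U\subseteq[n]$. Then
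$$f_U(x)=2^{-|U|}\sum_{S\subseteq U}\hat f(S)x^S.\tag{1}$$

For $r\in(0,\infty)^n$ define $T_r$ by $\widehat{T_rf}(S)=r^S\hat f(S)$. If $f$ is written as a multilinear polynomial, then $(T_rf)(x)=f(rx)$. These operators commute with taking marginals and satisfy $T_rT_{r'}=T_{rr'}$. For $\nu\in(0,1]^n$, the operator $T_\nu$ does not increase the $\ell_1$ norm, and $\sigma(\pi,\nu)=T_\nu\pi$.

Every positive vector $r$ can be written as $\nu/\nu'$, where
$$\nu_i=\min(1,r_i),\qquad\nu'_i=\min(1,1/r_i).\tag{2}$$
Hence $\pi,\pi'$ are equivalent if and only if $\pi'=T_r\pi$ for some positive $r$.

**Claim 2.1.** *If $\pi$ and $T_r\pi$ are distributions with supports of size at most $k$, then $r_i\ne1$ for at most $2\log k$ coordinates.*

*Proof.* Let $P=\{i:r_i<1\}$. The marginal of $T_r\pi$ on $P$ is obtained from $\pi_P$ by adding nonzero noise to every coordinate. So it has full support, and $2^{|P|}\le k$. For the coordinates with $r_i>1$, exchange the two distributions. □

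### 2.2 Unique IDs

A set $S$ is a *unique ID* for $v\in V\subseteq\{\pm1\}^n$ if no other element of $V$ agrees with $v$ on $S$. The next claim is standard (see [WY16]).

**Claim 2.2.** *Every nonempty $V$ has an element with a unique ID of size at most $\log|V|$. Consequently, every nonzero $f$ has $\hat f(S)\ne0$ for some $S$ with $|S|\le\log|\mathrm{supp}(f)|$.*

*Proof.* While at least two strings remain, choose a coordinate on which they are not all equal, and keep the strings having a least frequent value there. Each step at least halves the set. For the second part take $V=\mathrm{supp}(f)$. The marginal of $f$ on the unique ID is nonzero, and we apply (1). □

### 2.3 Previous work: linear forms in logarithms

**Conjecture (Lang–Waldschmidt [Lan78]; see [Wal04] and [ESY14, Conjecture 3.2]).** *For every $\epsilon>0$ there is $C(\epsilon)>0$ such that, for positive integers $a_j$ and nonzero integers $b_j$, if $\Lambda=\sum_{j=1}^mb_j\ln a_j\ne0$ then*
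$$|\Lambda|\ge\frac{C(\epsilon)^m\max_j|b_j|}{\left(\prod_j a_j|b_j|\right)^{1+\epsilon}}.$$

Taking $\epsilon=1$, the conjecture gives
$$\lambda(m,m^m)\ge2^{-O(m^2\log m)}.\tag{3}$$

Unconditional bounds are much weaker. Writing $e^\Lambda$ as a ratio of two integers gives $\lambda(m,B)\ge2^{-m^2B}$. So Theorem 1.3 always applies with $\exp(k^{O(\log\log k)})\log(2n)$ samples. Matveev's bound [Mat00] has the product of the numbers $\ln a_j$ in its exponent, and does not improve on this estimate for $\lambda(m)$. Chudnovsky [Chu26] gives the optimal exponent when the $a_j$ are fixed, but with an ineffective constant. We are not aware of a proof even of $\lambda(m)\ge\exp(-2^{o(m)})$.

In the other direction, finite differences give explicit small forms.

**Claim 2.3.** *$\lambda(m)\le2^{-m^2/2}$ for all large $m$.*

*Proof.* Let $p=m-1$ and $\Lambda=\sum_{j=0}^p(-1)^{p-j}\binom pj\ln(2^p+j)$. This form is allowed in the definition of $\lambda(m)$. By the mean value theorem for finite differences, $\Lambda$ is the $p$-th derivative of $\ln$ at some $\xi\ge2^p$. Thus $0<|\Lambda|=(p-1)!/\xi^p\le(p-1)!\,2^{-p^2}$. □

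## 3 Lower bounds for unknown noise

Fix an integer $h\ge2$ such that $\theta:=1+1/h\le\mu^{-2}$. Let $m$ be large.

### 3.1 Encoding equations in a distribution

A *system* is a list $\mathcal G=(G_1,\dots,G_N)$ of $N\ge1$ real multilinear polynomials in $d\ge m$ variables. A *solution* is a common zero in $(0,\infty)^d$. Let $\|G\|$ be the maximum of $|G|$ on $[-2,2]^d$. Choose a positive integer $M\ge\max_i\|G_i\|$, and set
$$W=4N+2,\qquad M'=2dW+4dMN,\qquad k=2^{3d}M'\,(1+(3h)^m).$$
For $x,y,z\in\{\pm1\}^d$ let
$$E(x,y,z)=\sum_{j=1}^d\big((1-x_jz_j)+(1-y_jz_j)\big).$$
Note that $E=0$ if $x=y=z$, and $E\ge2$ otherwise.

**Definition 3.1 (Encoding).** *For $t\in(0,\infty)^d$, the* blocks *of $(\mathcal G,t)$ are the following multilinear functions of $(x,y,z)$:*

- *(A) $W$ copies of each of $1-x_jz_j$ and $1-y_jz_j$, for each $j\in[d]$;*
- *(B) the two functions $M\cdot E(x,y,z)\pm G_i(txy)$, for each $i\in[N]$;*
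- *(C) the function $M'\prod_{j=1}^m h(3+t_jx_jy_j)$.*

*Assign to the blocks $F_1,F_2,\dots$ labels $\ell_1,\ell_2,\dots\in\{\pm1\}^{O(\log k)}$, independent of $\mathcal G$ and $t$, with pairwise distances greater than $2\log k$. Define $\pi_{\mathcal G,t}(\ell_\beta,x,y,z)=F_\beta(x,y,z)/k$, and let $\pi_{\mathcal G,t}$ be zero elsewhere.*

There are fewer than $k$ blocks, so the labels exist by the Gilbert–Varshamov bound. The total number of columns is $O(\log k)$. The constant terms of the blocks add up to $k/2^{3d}$, so $\pi_{\mathcal G,t}$ has total mass $1$. In general it may take negative values.

Write $t\rho^2$ for the vector $(t_j\rho_j^2)_j$. Let $r(\rho)$ be the vector which equals $\rho$ on $x$ and on $y$, equals $1/\rho$ on $z$, and equals $1$ on the label columns. Directly from the definition,
$$T_{r(\rho)}\,\pi_{\mathcal G,t}=\pi_{\mathcal G,t\rho^2}\qquad\text{for all }t,\rho\in(0,\infty)^d.\tag{4}$$

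**Claim 3.2.** *If $t\in(0,2]^d$ is a solution of $\mathcal G$, then $\pi_{\mathcal G,t}$ is a distribution whose nonzero probabilities are at least $1/k$. For given $m,d,N,M$, its support does not depend on $\mathcal G$ or $t$.*

*Proof.* Blocks of type (A) take the values $0$ and $2$. If $x=y=z$ then $txy=t$, so the blocks of type (B) vanish. At all other points they are at least $2M-M\ge1$. The block of type (C) is at least $1$ everywhere. □

**Claim 3.3.** *Let $t\in(0,2]^d$ be the only solution of $\mathcal G$, and let $\pi=\pi_{\mathcal G,t}$. Suppose that $T_r\pi$ is a distribution, and that either*

- *(i) $|\mathrm{supp}(T_r\pi)|\le|\mathrm{supp}(\pi)|$, or*
- *(ii) $T_r\pi$ is a $k$-row database.*

*Then $r=\mathbf 1$.*

*Proof.* We first separate the blocks. Let $I$ be the set of label columns with $r_i\ne1$. Both $\pi$ and $T_r\pi$ have support of size at most $k$, so $|I|\le2\log k$ by Claim 2.1. Let $F'_\beta$ be the result of applying $T_r$ to $F_\beta$ in the columns $x,y,z$. Then
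$$k\,(T_r\pi)(w,x,y,z)=\sum_\beta\left(\prod_i\frac{1+r_i\ell_{\beta,i}w_i}{2}\right)F'_\beta(x,y,z),$$
where the product is over the label columns. As a function of $w$, this product sums to $1$. Its support consists of the $2^{|I|}$ words which agree with $\ell_\beta$ outside $I$. These supports are disjoint for different $\beta$, by the distance between labels. It follows that each $F'_\beta$ is nonnegative, that it is integer valued in case (ii), and that
$$|\mathrm{supp}(T_r\pi)|=2^{|I|}\sum_\beta|\mathrm{supp}(F'_\beta)|.\tag{5}$$

Next, a block of type (A) becomes $1-\kappa x_jz_j$ or $1-\kappa y_jz_j$, where $\kappa>0$ is the product of the two relevant entries of $r$. We claim that $\kappa=1$ for all these blocks. In case (ii), this holds since $1-\kappa$ is a nonnegative integer. In case (i), by (5), the functions $F'_\beta$ have in total at least as many zeros as the functions $F_\beta$. The latter have more than $2dW\cdot2^{3d-1}$ zeros. But if some $\kappa\ne1$, then $W$ blocks of type (A) have no zeros at all, and the total number of zeros is at most
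$$(2d-1)W\cdot2^{3d-1}+(2N+1)2^{3d}=2dW\cdot2^{3d-1}.$$
This is a contradiction.

Hence $r$ agrees with some $r(\rho)$ on the columns $x,y,z$, and the $F'_\beta$ are the blocks of $(\mathcal G,t\rho^2)$. Evaluating those of type (B) at $x=y=z$ gives $\pm G_i(t\rho^2)\ge0$ for all $i$. So $t\rho^2$ is a solution. By uniqueness $\rho=\mathbf 1$, and $F'_\beta=F_\beta$.

It remains to show that $I$ is empty. In case (i) this follows from (5). In case (ii), suppose that $i\in I$, and fix a block of type (A) and a point $(x,y,z)$ where it equals $2$. Among the corresponding rows of $T_r\pi$, the number which disagree with the label in column $i$ is $2\cdot(1-r_i)/2$. This is a nonnegative integer only if $r_i=1$, a contradiction. □

We now compare the encodings of two systems.

**Claim 3.4.** *Let $\mathcal G,\mathcal G'$ be encoded with the same $m,d,N,M$. Suppose that $\mathbf 1$ solves $\mathcal G$, and that $t'\in[1/\theta,\theta]^d$ solves $\mathcal G'$, where $t'_1=\dots=t'_m=\theta$. Let $\pi=\pi_{\mathcal G,\mathbf 1}$ and $\pi'=\pi_{\mathcal G',t'}$. Then $\Delta(\pi,\pi')\ge1-2^{-\Omega(m)}$. Moreover, there are $\nu,\nu'\in[\mu,1]^n$ with $\|\nu-\nu'\|_\infty\ge1-\theta^{-1/2}$ and*
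$$\Delta(\sigma(\pi,\nu),\sigma(\pi',\nu'))\le\tfrac14\max_i\|G_i-G'_i\|.$$

*Proof.* In both distributions, block (C) has mass at least $1-(3h)^{-m}$. Conditioned on this block, the signs $x_jy_j$ for $j\le m$ are independent. Their mean is $1/3$ under $\pi$ and $\theta/3$ under $\pi'$. Consider the event that a row lies in block (C) and has $\sum_{j\le m}x_jy_j>m(1+\theta)/6$. Hoeffding's inequality, applied to this event, gives
$$\Delta(\pi,\pi')\ge1-(3h)^{-m}-2e^{-m/(72h^2)}.$$

Let $r=r(\sqrt{t'})$ and define $\nu,\nu'$ by (2). Their entries are at least $\theta^{-1/2}\ge\mu$, and in column $x_1$ they equal $1$ and $\theta^{-1/2}$ respectively. By (4),
$$T_\nu\pi=T_{\nu'}T_r\pi=T_{\nu'}\pi_{\mathcal G,t'}.$$
The functions $\pi_{\mathcal G,t'}$ and $\pi_{\mathcal G',t'}$ differ only in the $2N$ blocks of type (B). Therefore
$$\|T_\nu\pi-T_{\nu'}\pi'\|_1\le\|\pi_{\mathcal G,t'}-\pi_{\mathcal G',t'}\|_1\le\frac{2N\cdot2^{3d}}{k}\max_i\|G_i-G'_i\|.$$
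The claim follows since $k\ge4N\cdot2^{3d}$. □

### 3.2 Encoding a linear form

In all our systems, the first $m$ variables $s_1,\dots,s_m$ form a *switch*, given by the equations
$$s_j=s_1\quad(2\le j\le m),\qquad(s_1-1)(s_2-\theta)=0.\tag{6}$$
Either all $s_j$ equal $1$, and the switch is *off*, or all equal $\theta$, and it is *on*. For a number $\gamma$ let $A_\gamma(s)=1+h(\gamma-1)(s-1)$, so that $A_\gamma(1)=1$ and $A_\gamma(\theta)=\gamma$.

*Proof of Theorem 1.2.* Let $\Lambda=\sum_{j=1}^mb_j\ln a_j$ be a form with $|\Lambda|=\lambda(m)$. By Claim 2.3 we may assume that $|\Lambda|<\frac12\ln\theta$. Call a rational number *short* if its numerator and denominator are at most $2^{O(m)}$ in absolute value.

We first compute $e^\Lambda$ by squaring and multiplying, while keeping all values near $1$. Let $\alpha_j=a_j^{\pm1}\theta^{-e_j}$, where the sign is that of $b_j$ (positive if $b_j=0$), and the integer $e_j$ is chosen so that $\alpha_j\in[1,\theta)$. Then $|e_j|=O(m)$, so $\alpha_j$ is short. Write $|b_j|=\sum_{l=1}^mb_{jl}2^{m-l}$ with $b_{jl}\in\{0,1\}$. Define $\omega_0=1$ and
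$$\omega_l=\theta^{-f_l}\,\omega_{l-1}^2\prod_j\alpha_j^{b_{jl}}\qquad(1\le l\le m),$$
where the integer $f_l$ is chosen so that $\omega_l\in[\theta^{-1/2},\theta^{1/2})$. Then $|f_l|\le m+1$, so $\theta^{f_l}$ is short. The ratio $\omega_m/e^\Lambda$ is an integer power of $\theta$, and both numbers lie in $[\theta^{-1/2},\theta^{1/2})$. Hence $\omega_m=e^\Lambda$.

We use $d=5m$ variables $s,u,v,v',w$, each a vector of length $m$, with the convention $v_0=v'_0=1$. The *common equations* are (6) and, for $j,l\in[m]$,
$$u_j=A_{\alpha_j}(s_1),\qquad v_lw_l=1,\qquad v'_lw_l=1,\qquad w_l\,v_{l-1}v'_{l-1}\prod_ju_j^{b_{jl}}=A_{\theta^{f_l}}(s_1).$$
These are multilinear. By induction on $l$, the state of the switch determines all the variables. If it is off, the solution is $\mathbf 1$. If it is on, the solution is the point $t'\in[1/\theta,\theta]^d$ given by
$$s_j=\theta,\qquad u_j=\alpha_j,\qquad v_l=v'_l=\omega_l,\qquad w_l=1/\omega_l.$$

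Let $\mathcal G$ consist of the common equations and the polynomial $v_m-1$. Let $\mathcal G'$ consist of the common equations and $e^{-\Lambda}v_m-1$. As $\Lambda\ne0$, the only solution of $\mathcal G$ is $\mathbf 1$, and the only solution of $\mathcal G'$ is $t'$.

We next make the encodings into databases. The coefficients of $G(txy)$, as a polynomial in $x,y$, are the values at $t$ of the individual terms of $G$. Each common equation has at most four terms, and each term has a short value at both $\mathbf 1$ and $t'$. The numbers $\omega_l$ need not be short, but they occur only inside monomials whose value is $1$ or $\theta^{f_l}$. Multiply each common equation by a positive integer of size $2^{O(m)}$ which clears all these denominators, using the same multiplier in both systems. In each system, the terms of the last polynomial take the values $1$ and $-1$ at the solution.

There are $N=O(m)$ polynomials, each of degree $O(m)$ with at most four coefficients of size $2^{O(m)}$. So we may take a common $M=2^{O(m)}$, which gives $k=2^{\Theta(m)}$. All blocks of $(\mathcal G,\mathbf 1)$ and $(\mathcal G',t')$ are now integer valued, where for block (C) we use that $h\theta$ is an integer. By Claim 3.2, $\pi=\pi_{\mathcal G,\mathbf 1}$ and $\pi'=\pi_{\mathcal G',t'}$ are $k$-row databases with the same support.

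Claim 3.3 gives the rest of item 1, and Claim 3.4 gives item 2. The two systems differ only in their last polynomial, and this difference has norm $2|1-e^{-\Lambda}|\le4|\Lambda|$. By Claim 3.4, the noisy distributions are within distance $|\Lambda|=\lambda(m)$. □

*Proof of Theorem 1.1.* Items 1–3 follow from Theorem 1.2 and Claim 2.3. As $\Delta(\pi,\pi')>2/3$, an estimator with error $1/3$ distinguishes the two noisy distributions with advantage $1/3$. If it uses $Q$ samples, then $Q\cdot k^{-c\log k}\ge1/3$. □

### 3.3 Explanations with real probabilities

*Proof of Theorem 1.5.* Use $d=3m$ variables $s,v,v'$. The common equations are (6), with its last equation multiplied by $h$, and
$$v_1=s_1,\qquad v'_l=v_l\quad(l\le m),\qquad v_{l+1}-1=(v_l-1)(v'_l-1)\quad(l<m).$$
If the switch is off, the solution is $\mathbf 1$. If it is on, the solution $t'$ has $v_l=v'_l=1+h^{-2^{l-1}}$. Form $\mathcal G$ by adding the polynomial $v_m-1$, and $\mathcal G'$ by adding $v_m-1-h^{-2^{m-1}}$.

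Each system has a unique solution. We may take $M=O(1)$, so $k=2^{\Theta(m)}$. As $\mathcal G$ has integer coefficients, $\pi_{\mathcal G,\mathbf 1}$ is a $k$-row database. The theorem follows from Claims 3.2–3.4, since $\max_i\|G_i-G'_i\|=h^{-2^{m-1}}=\exp(-k^{\Omega(1)})$. □

## 4 Reconstructing a database

In this section $m=4\lfloor\log k\rfloor+2$ and $0<\lambda_0\le\lambda(m,m^m)<1$. Set
$$L=\lfloor3\log k\rfloor+1,\qquad R=\mu^{-L},\qquad\eta=\frac1{20k^2L^2R^2},\qquad\delta=\frac{\eta\lambda_0}{m^m}.$$
Thus $1/\eta=k^{O(1)}$ and $1/\delta=k^{O(\log\log k)}/\lambda_0$.

### 4.1 Separating inequivalent databases

**Lemma 4.1 (Separation lemma).** *Let $\pi,\pi'$ be $k$-row databases and let $\nu,\nu'\in[\mu,1]^n$. Suppose that $|\nu^S\hat\pi(S)-(\nu')^S\hat\pi'(S)|\le\delta$ for all $|S|\le L$. Then $\pi$ and $\pi'$ are equivalent.*

*Proof.* Let $r=\nu/\nu'$ and $\delta_1=R\delta$. Note that $8k\delta_1\le1$. For $|S|\le L$ we have
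$$|r^S\hat\pi(S)-\hat\pi'(S)|\le\delta_1,\qquad|\hat\pi(S)-\hat\pi'(S)/r^S|\le\delta_1.\tag{7}$$
By (1), the marginals of $T_r\pi$ and $\pi'$ on any set of at most $L$ columns differ pointwise by at most $\delta_1$.

*Step 1: few columns matter.* Let $P=\{i:r_i<1\}$. By Claim 2.2, some $v\in\mathrm{supp}(\pi'_P)$ has a unique ID $U\subseteq P$ with $|U|\le\log k$. Fix $i\in P\setminus U$. Under $\pi'$, the event $x_U=v_U$ has probability at least $1/k$, and the event $\{x_U=v_U,\ x_i\ne v_i\}$ has probability $0$.

On $P$, the operator $T_r$ is a genuine noise operator. So under $(T_r\pi)_P$, the second event has probability at least $(1-r_i)/2$ times that of the first. Hence
$$\frac{1-r_i}{2}\left(\frac1k-\delta_1\right)\le\delta_1.$$
This gives $1-r_i\le4k\delta_1$, and so $|\ln r_i|\le8k\delta_1$. The same argument, with $\pi$ and $\pi'$ exchanged, applies to $\{i:r_i>1\}$. We obtain a set $J$ with $|J|\le2\lfloor\log k\rfloor$ such that $|\ln r_i|\le8k\delta_1$ for all $i\notin J$.

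*Step 2: a linear system.* Fourier coefficients of $k$-row databases are multiples of $1/k$. So by (7), for $|S|\le L$, the numbers $\hat\pi(S)$ and $\hat\pi'(S)$ are both zero or have the same sign. Let $\mathcal F$ be the family of sets of size at most $L$ where they are nonzero. For $S\in\mathcal F$ let $q_S=\hat\pi'(S)/\hat\pi(S)$, which is a ratio of two integers in $[1,k]$. Consider the following system in the unknown $u\in\mathbb R^J$:
$$\sum_{i\in S\cap J}u_i=\ln q_S\qquad(S\in\mathcal F).\tag{8}$$
By (7), $|r^S/q_S-1|\le k\delta_1$. Together with Step 1, this shows that $u_i=\ln r_i$ satisfies every equation up to an error of $2k\delta_1+8Lk\delta_1\le10Lk\delta_1$.

*Step 3: the system is exactly solvable.* Suppose not. Let $S_1,\dots,S_p$ index a basis of the rows of its matrix, so that $p\le|J|$. A solution of these $p$ equations violates the equation of some $S_0$. By Cramer's rule there are integers $b_0\ne0,b_1,\dots,b_p$, of absolute value at most $p!$, with $\sum_jb_j1_{S_j\cap J}=0$. The violation means that
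$$\Lambda=\sum_{j=0}^pb_j\ln q_{S_j}\ne0.$$
This is a form in $2(p+1)\le m$ logarithms of integers at most $k\le2^m$, with coefficients smaller than $m^m$. So $|\Lambda|\ge\lambda_0$. On the other hand, the approximate solution from Step 2 gives
$$|\Lambda|\le(p+1)!\cdot10Lk\delta_1\le10LkR\,\eta\lambda_0<\lambda_0,$$
a contradiction.

*Step 4: equivalence.* Let $u$ solve (8). Set $r^*_i=e^{u_i}$ for $i\in J$, and $r^*_i=1$ otherwise. The function $g=T_{r^*}\pi-\pi'$ has $\hat g(S)=0$ for all $|S|\le L$. Its support has size at most $k2^{|J|}+k\le2k^3$. By Claim 2.2, $g=0$. □

### 4.2 The full algorithm

Let $\sigma=\sigma(\pi,\nu)$. The algorithm uses the samples only to compute estimates $z(U)$ with
$$|z(U)-\hat\sigma(U)|\le\delta/4\qquad\text{for all }|U|\le L.\tag{9}$$
By Hoeffding's inequality, $O(L\log(2n)/\delta^2)$ samples give (9) with probability at least $2/3$.

We generate noise vectors as in [LZ16, Claims 3.3 and 3.4]. A *guess* consists of a set $S$ with $|S|\le\log k$, a pattern $a\in\{\pm1\}^S$, and a point $\gamma$ in a grid of mesh $\eta$ in $[\mu,1]^S$. For $U$ disjoint from $S$ with $|U|\le1$, let
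$$\Phi(U)=2^{-|S|}\sum_{A\subseteq S}\frac{a^A}{\gamma^A}\,z(A\cup U).$$
Discard the guess if $\Phi(\emptyset)=0$. Otherwise, set $\tilde\nu_i=\gamma_i$ for $i\in S$. For $i\notin S$, let $\tilde\nu_i$ be the point of $[\mu,1]$ nearest to $|\Phi(\{i\})/\Phi(\emptyset)|$.

**Algorithm: Reconstruct-Database**

- **Input:** $k,\lambda_0$ and samples from $\sigma$.
- **Output:** A list of $k$-row databases.

1. Compute the estimates $z(U)$.
2. For each guess, do the following.
   - 2.1 Compute $\tilde\nu$. For each $|U|\le L$, round $z(U)/\tilde\nu^U$ to the nearest multiple of $1/k$.
   - 2.2 Find the $k$-row database $\pi'$ with these Fourier coefficients. If there is none, discard the guess.
   - 2.3 Accept $\pi'$ if some $\nu'\in[\mu,1]^n$ satisfies $|(\nu')^U\hat\pi'(U)-z(U)|\le\delta/4$ for all $|U|\le L$. Reject if no $\nu'$ achieves $\delta/2$. In between, either answer is allowed.
3. Output the accepted databases.

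*Proof of Theorem 1.3.* Assume (9). By Claim A.1, for some guess step 2.1 gives exactly the coefficients of $\pi$. Step 2.2 then finds $\pi$, and step 2.3 accepts it, as witnessed by $\nu$. Conversely, every accepted database satisfies the hypothesis of Lemma 4.1, so it is equivalent to $\pi$. There are $(nk)^{O(\log k)}$ guesses, and the running time follows from Claim A.2. □

*Proof of Corollary 1.4.* Padding a form with zero coefficients shows that $\lambda(m,m^m)\ge\lambda(m^2)$. So (a) implies (b), by Theorem 1.3 with $\lambda_0=2^{-m^{2C}}$. Clearly (b) implies (c).

Assume (c), and apply the estimator to the two databases of Theorem 1.2. It uses $Q\le2^{\mathrm{poly}(m)}$ samples and distinguishes them with advantage $1/3$. Hence $\lambda(m)\ge1/(3Q)$ for all large $m$, which gives (a) for a suitable $C$.

The last statement follows from Theorem 1.3 and (3). □

## A Technical claims

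**Claim A.1.** *Assume (9). For some guess, $|z(U)/\tilde\nu^U-\hat\pi(U)|<1/(2k)$ for all $|U|\le L$.*

*Proof.* By Claim 2.2, some $v\in\mathrm{supp}(\pi)$ has a unique ID $S$ with $|S|\le\log k$. Take $a=v_S$, and a grid point $\gamma$ with $\|\gamma-\nu_S\|_\infty\le\eta$. If $\gamma$ and $z$ were replaced by $\nu_S$ and $\hat\sigma$, then $\Phi(U)$ would equal
$$\nu^U\sum_x\pi(x)\,x^U\prod_{j\in S}\frac{1+a_jx_j}{2}=\pi(v)\,v^U\nu^U.$$
For $A\subseteq S$ we have $1/\gamma^A\le R$ and $|1/\gamma^A-1/\nu^A|\le LR\eta$. So $\Phi(U)$ is within $R\delta/4+LR\eta\le2LR\eta$ of this value. Since $\pi(v)\ge1/k$ and $2LR\eta\le1/(2k)$, it follows that
$$\left|\frac{\Phi(\{i\})}{\Phi(\emptyset)}-v_i\nu_i\right|\le8kLR\eta\qquad(i\notin S).$$
Hence $\|\tilde\nu-\nu\|_\infty\le8kLR\eta$. For $|U|\le L$ we conclude that
$$\left|\frac{z(U)}{\tilde\nu^U}-\hat\pi(U)\right|\le R\left(\frac\delta4+|\nu^U-\tilde\nu^U|\right)\le9kL^2R^2\eta<\frac1{2k}.$$
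□

**Claim A.2.** *Steps 2.2 and 2.3 can be performed in time $(nk)^{O(\log k)}\,\mathrm{polylog}(1/\delta)$.*

*Proof.* For step 2.2 we add one column at a time, as in [DRWY12]. Suppose that we have the marginal on the first $j$ columns, with support $V_j$ of size at most $k$. The next marginal is supported on $V_j\times\{\pm1\}$. By Claim 2.2, at most one function on this set has the prescribed coefficients for all $U\subseteq[j+1]$ with $|U|\le L$. We find it by Gaussian elimination, and stop if it does not exist or is not a $k$-row database.

For step 2.3, decrease $\mu$ slightly at the outset so that $\ln\mu$ is rational. Use the variables $y_i=\ln\nu'_i\in[\ln\mu,0]$. The condition for a set $U$, with error $\delta/4$, confines $\sum_{i\in U}y_i$ to a possibly empty subinterval of $[-\ln R,0]$. Round its endpoints outwards by at most $\delta/4$, to rationals of $O(\log(1/\delta))$ bits. The exponential is $1$-Lipschitz on $(-\infty,0]$ and $|\hat\pi'(U)|\le1$. So any solution of the rounded constraints has error at most $\delta/2$. The test is therefore a linear program with $n$ variables and $(2n)^{O(L)}$ constraints. □
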